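# Gradient Methods with Approximate Quadratic Termination Are Accelerated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepsizes with quadratic termination are reciprocals of Hessian eigenvalues in low dimension, and only approximations of them in high dimension. We prove that a rough approximation already forces acceleration. If every step contracts some non-negligible spectral part of the gradient by a fixed factor $\beta<1$, then the complexity on quadratics is $O(\kappa^{\gamma}\log(1/\epsilon))$ with $\gamma<1$, and $\gamma\to1/2$ as $\beta\to0$. The steps may come in any order, and the dimension is arbitrary. For small $\beta$ the method converges as fast as the best polynomial iteration on a neighborhood of the actual spectrum. We meet the hypothesis by raising the dimension of the Yuan and NY stepsizes until a residual test is passed. This gives a monotone memoryless method and a Barzilai–Borwein type method, both deterministic, which attain the optimal order $\sqrt\kappa$ for a suitable tolerance. The monotone method keeps its asymptotic rate on strongly convex $C^2$ functions. In contrast, every continuous cyclic rule of length $T$, including the NY method, needs $\Omega(\kappa/T)$ iterations per digit in the worst case.

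## 1. Introduction

The gradient method for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ is
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k).$$
Stepsize rules are usually designed for the quadratic function
$$f(x)=\tfrac12(x-x^*)^TH(x-x^*),\qquad\text{for which}\quad g_{k+1}=(I-\alpha_kH)g_k. \tag{1.1}$$
Here $H$ is symmetric and its set of eigenvalues $\Lambda$ lies in $[1,\kappa]$, with $\kappa\ge2$. The lower bound $1$ is only a normalization. Arithmetic is exact, and a method stops when $g_k=0$.

The Cauchy stepsize $\alpha_k^{SD}=g_k^Tg_k/g_k^THg_k$ leads to zigzagging and needs order $\kappa$ iterations per digit [1]. The stepsizes of Barzilai and Borwein [3] are
$$\alpha_k^{BB1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^THg_{k-1}},\qquad \alpha_k^{BB2}=\frac{g_{k-1}^THg_{k-1}}{g_{k-1}^TH^2g_{k-1}} .$$
They are much faster in practice, but their sharp worst-case factor is again $(\kappa-1)/(\kappa+1)$ [22]. Related methods use longer retards [9], switch on the ratio $\alpha^{BB2}_k/\alpha_k^{BB1}$ [26], or use Ritz values from several past gradients [8].

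Yuan [24] found a stepsize with finite termination in two dimensions. It is used in the cyclic methods SDC [6] and SL [20], and was carried over to BB methods in [13]. Xie, Liu, Sun and Yuan [21] obtained a stepsize $\alpha^{NY}$ with termination in three dimensions. Their NY method is
$$\alpha_k=\begin{cases}\alpha_k^{SD},& \operatorname{mod}(k,T)<2,\\ \alpha_k^{NY},&\operatorname{mod}(k,T)=2,\\ \alpha_{k-1},&\text{otherwise.}\end{cases}\tag{1.2}$$
They prove $R$-linear convergence and report good results for large, ill-conditioned problems.

All these methods try to make $1/\alpha_k$ an eigenvalue. The published theory says little about why this should help when termination is out of reach. It gives $R$-linear convergence with no gain in the order of $\kappa$, or superlinear convergence when the cycle or the memory is long relative to $n$ [11, 12]. Tests of closeness to an eigenvector appear in [4, 5], and Ritz residuals guide the steps in [27], where $R$-linear convergence is proved.

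Acceleration of the gradient method is known by a different route, in which the values $1/\alpha_k$ follow a prescribed distribution. One can use Chebyshev nodes [23], possibly with estimated spectral bounds [10, 25], Leja points of a given set [19], or random nodes [2, 14].

In this work we show that aiming at eigenvalues is by itself a mechanism of acceleration, with no prescribed distribution. Section 2 defines a stepsize whose termination dimension is chosen adaptively and is $O(\log\kappa)$ for a fixed tolerance. Section 3 proves the main result, Theorem 3.1, and applies it to two methods for quadratics and one for general functions. Section 4 proves that (1.2) is not accelerated in the worst case, and that no fixed termination dimension can repair this. Section 5 concludes.

## 2. New Stepsize with Adaptive Termination Dimension

For $g\ne0$, the Lanczos process generates orthonormal vectors $v_1=g/\|g\|,v_2,\dots$ with
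$$Hv_j=b_{j-1}v_{j-1}+a_jv_j+b_jv_{j+1},\qquad b_0=0,\quad b_j\ge0 .$$
It stops when $b_j=0$. Let $J_d(g)$ be the tridiagonal matrix with diagonal $a_1,\dots,a_d$ and off-diagonal $b_1,\dots,b_{d-1}$. It represents $H$ on $\mathcal K_d(g)=\operatorname{span}\{g,\dots,H^{d-1}g\}$. Let $\theta_d$ be its largest eigenvalue and $y_d\in\mathcal K_d(g)$ a corresponding unit Ritz vector. The residual is
$$\rho_d=\|Hy_d-\theta_dy_d\|=b_d|v_d^Ty_d|\le b_d .$$

If $g$ is the first gradient of a cycle, then $1/\theta_1$ is the Cauchy stepsize and $1/\theta_2$ is the Yuan stepsize. Also $1/\theta_3=\alpha^{NY}$, because the $3\times3$ matrix in [21, Section 2] is $J_3(g)$ up to off-diagonal signs.

Fix a tolerance $\delta\in(0,1)$. We define the *certified stepsize* by
$$d(g)=\min\{d:\rho_d\le\delta\theta_d\},\qquad \alpha^C(g)=1/\theta_{d(g)} . \tag{2.1}$$
It exists because $b_d=0$ implies $\rho_d=0$. Put
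$$D=1+\Big\lfloor\frac{\log\kappa}{\log(1+\delta^2)}\Big\rfloor,\qquad M=\sqrt D\,(\kappa/\delta)^{D-1}.$$

**Theorem 2.1.** *For every $g\neq0$ the following hold.*

*(a) $d(g)\le D$ and $1/\kappa\le\alpha^C(g)\le g^Tg/g^THg\le1$.*

*(b) There is a polynomial $q$ of degree less than $D$, with $|q|\le M$ on $[1,\kappa]$, such that $y=q(H)g/\|g\|$ satisfies $\|y\|=1$ and $\|(I-\alpha^C(g)H)y\|\le\delta$.*

*Proof.* Let $d=d(g)$ and $j<d$, and write $m_l=y_j^TH^ly_j$. Then $m_1=\theta_j$ and $m_2=\theta_j^2+\rho_j^2>(1+\delta^2)\theta_j^2$. Since $Hy_j\in\mathcal K_{j+1}(g)$ and $m_2^2\le m_1m_3$,
$$\theta_{j+1}\ge m_3/m_2\ge m_2/m_1>(1+\delta^2)\theta_j .$$
Hence $\kappa\ge\theta_d\ge(1+\delta^2)^{d-1}\theta_1$. As $\theta_1\ge1$, this proves (a).

For $j<d$ we have $b_j\ge\rho_j>\delta$. Moreover $v_{j+1}=q_j(H)v_1$, where $q_0=1$ and
$$q_j(\lambda)=\det(\lambda I-J_j(g))/(b_1\cdots b_j).$$
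The roots of $q_j$ lie in $[1,\kappa]$, so $|q_j|\le(\kappa/\delta)^j$ on that interval. The vector $y=y_d$ is a combination of $v_1,\dots,v_d$ with a unit coefficient vector. The Cauchy–Schwarz inequality gives (b). $\square$

Thus $1/\alpha^C(g)$ is close to eigenvalues whose share of $g$ may be very small, but is bounded below independently of $n$.

## 3. New Gradient Methods

### 3.1. Accuracy implies acceleration

In this subsection the stepsizes for (1.1) may be produced in any way.

**Definition 3.1.** Let $\beta\in(0,1)$ and $\tau\in(0,1]$, and let $r\ge0$ be an integer. Let $\Pi^{(k)}$ be the orthogonal projector onto the span of the eigenvectors with $|1-\alpha_k\lambda|\le\beta$. Step $k$ is *$(\beta,\tau,r)$-accurate* if there is an index $\nu$ with $\max\{0,k-r\}\le\nu\le k$ and
$$\|\Pi^{(k)}g_\nu\|\ge\tau\|g_\nu\|>0 .$$

Nothing is assumed about the other components, which the step may amplify by a factor of order $\kappa$.

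Suppose that the steps $k_0\le k<k_1$ are $(\beta,\tau,r)$-accurate. Fix $\sigma\in(\beta,1)$ and put
$$h=\frac{\sigma-\beta}2,\qquad B=1+\Big\lfloor\frac{\log\kappa}{\log(1+h)}\Big\rfloor,\qquad C=\frac{\sqrt B}{\tau}\Big(\frac{2\kappa}{\sigma}\Big)^{r+1}.$$
The intervals $[(1+h)^i,(1+h)^{i+1})$ split $\Lambda$ into at most $B$ nonempty groups. Let $t_i$ be the smallest eigenvalue in group $i$, and let $\Pi_i$ be the spectral projector of that group.

For each of these steps $k$, choose an index $\nu(k)$ as in Definition 3.1. Some group $j(k)$ contains an eigenvalue $\lambda^*$ with $|1-\alpha_k\lambda^*|\le\beta$ and satisfies
$$\|\Pi_{j(k)}g_{\nu(k)}\|\ge\tau B^{-1/2}\|g_{\nu(k)}\|. \tag{3.1}$$
Write $s_k=t_{j(k)}$, and define
$$F(u)=|1-u|+\sigma u=\max\{1-(1-\sigma)u,\ (1+\sigma)u-1\},\qquad u>0 .$$

If $\lambda$ is in group $i$, then $\alpha_k\lambda=v\,t_i/s_k$, where
$$v=\alpha_k\lambda^*\cdot\frac{\lambda}{t_i}\cdot\frac{s_k}{\lambda^*}\in\Big[\frac{1-\beta}{1+h},\,(1+\beta)(1+h)\Big]\subset[1-\sigma,1+\sigma].$$
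Since $|1-vu|\le F(u)$ for such $v$, we obtain
$$\|\Pi_ig_{k+1}\|\le F(t_i/s_k)\,\|\Pi_ig_k\|\qquad\text{for every group } i. \tag{3.2}$$
Also $0<\alpha_k\le2$ and $F\ge\sigma$. Hence
$$\|g_{k+1}\|\le(2\kappa/\sigma)F(u)\,\|g_k\|\qquad\text{for every }u>0. \tag{3.3}$$

The usual estimate from (3.2) takes the maximum of a product over the spectrum. The key fact is that accuracy allows us to take the *minimum*.

**Lemma 3.1.** *Under the above assumptions,*
$$\|g_{k_1}\|\le C^B\,\|g_{k_0}\|\ \min_{t>0}\ \prod_{k=k_0}^{k_1-1}F(t/s_k).$$

*Proof.* Let $G_k(t)=\prod_{l=k}^{k_1-1}F(t/s_l)$, and let $n_k\le B$ be the number of distinct values among $s_k,\dots,s_{k_1-1}$. We prove by downward induction on $k$ that
$$\|g_{k_1}\|\le C^{n_k}\|g_k\|\,G_k(t)\qquad\text{for all }t>0. \tag{3.4}$$
This is trivial for $k=k_1$.

Let $k<k_1$. The function $G_k$ decreases to the left of the smallest of $s_k,\dots,s_{k_1-1}$ and increases to the right of the largest. Between two neighboring values it is a product of positive affine functions, so it is log-concave there. Its minimum is therefore attained at one of these values, say $t_i$. It suffices to prove (3.4) for $t=t_i$.

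Let $l\in[k,k_1)$ be the last index with $s_l=t_i$, and put $\nu=\max\{\nu(l),k\}$. Then
$$\|g_\nu\|\le\frac{\sqrt B}\tau\,\|g_k\|\prod_{m=k}^{\nu-1}F(t_i/s_m).$$
This is trivial if $\nu=k$. Otherwise $\nu=\nu(l)$, and it follows from (3.1) and (3.2).

Applying (3.3) to the at most $r+1$ steps $\nu,\dots,l$ gives
$$\|g_{l+1}\|\le C\,\|g_k\|\prod_{m=k}^{l}F(t_i/s_m).$$
The value $t_i$ does not occur after $l$, so $n_{l+1}\le n_k-1$. The induction hypothesis at $l+1$, with $t=t_i$, now gives (3.4). $\square$

Sums of kernels that are concave on each side of a node also occur in Fenton's minimax theorem [7]. To estimate the minimum in Lemma 3.1 we use classical arguments from potential theory. Define
$$\gamma(\sigma)=\frac{\pi}{2\pi-4\arctan\sqrt\sigma},\qquad c(\sigma)=\frac15\Big(\frac{1-\sigma}{1+\sigma}\Big)^2,$$
$$E_\sigma=\bigcup_{\lambda\in\Lambda}\{z\in\mathbb C:|z-\lambda|\le3\sqrt\sigma\,\lambda\}.$$
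The exponent $\gamma(\sigma)$ increases from $1/2$ to $1$ on $(0,1)$. For example, $\gamma(1/3)=3/4$ and $\gamma(0.01)<0.534$.

**Theorem 3.1.** *Suppose that the steps $k_0\le k<k_1$ are $(\beta,\tau,r)$-accurate. Let $N=k_1-k_0\ge1$ and $\sigma\in(\beta,1)$.*

*(a) We have*
$$\|g_{k_1}\|\le C^B\exp\big(-c(\sigma)N\kappa^{-\gamma(\sigma)}\big)\|g_{k_0}\| .$$

*(b) If $\sigma\le1/9$, then for every polynomial $P$ of degree $m\ge1$ with $P(0)=1$,*
$$\|g_{k_1}\|\le C^B\Big(\max_{E_\sigma}|P|\Big)^{N/m}\|g_{k_0}\| .$$

*Proof.* All sums run over $k_0\le k<k_1$.

(a) Let $\eta=2\arctan\sqrt\sigma$, so that $\cos\eta=(1-\sigma)/(1+\sigma)$. Write $\gamma=\gamma(\sigma)=\pi/(2\pi-2\eta)$. Squaring the two branches of $F$ shows that
$$F(u)^2\le1-2(1-\sigma)u+(1+\sigma)^2u^2=|1-(1+\sigma)ue^{i\eta}|^2 .$$
Put
$$U(z)=\sum\log|1-z/s_k|,\qquad K=-\min_{t\ge0}U(te^{i\eta}).$$
The minimum in Lemma 3.1 is at most $e^{-K}$, so we need a lower bound for $K$.

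For $0\le u\le\cos\eta$ we have $|1-ue^{i\eta}|^2\le1-u\cos\eta$. Take $t=\cos\eta$ and use $s_k\ge1$. This gives
$$K\ge\frac{\cos^2\eta}{2}\sum\frac1{s_k}\ge\frac{\cos^2\eta}2\,U(-1). \tag{3.5}$$

For fixed $|z|$, the value $U(z)$ increases with $|\arg z|$. Hence $U+K$ is nonnegative and harmonic in the sector $\eta<|\arg z|\le\pi$. The map $z\mapsto(-z)^\gamma$ takes this sector conformally onto the right half-plane. By Harnack's inequality, a nonnegative harmonic function $w$ in that half-plane satisfies $w(x)\le x\,w(1)$ for $x\ge1$. Using $s_k\le\kappa$ and (3.5), we get
$$N\log2\le U(-\kappa)+K\le\kappa^\gamma\big(U(-1)+K\big)\le\frac{3\kappa^\gamma K}{\cos^2\eta}.$$
Since $(\log2)/3>1/5$, this proves (a).

(b) Put
$$R=\frac1{1-\sigma},\qquad\xi=\frac{1-3\sigma}{1-\sigma^2},\qquad\omega=\sqrt{R^2-\xi^2}.$$
Then $\xi>0$ and $\xi+R=2/(1+\sigma)$. Let $\Gamma$ be the segment from $\xi-i\omega$ to $\xi+i\omega$. For $z\in\Gamma$,
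$$|z-1|^2\le1-2\xi+R^2=\frac{8\sigma}{1-\sigma^2}+\frac{\sigma^2}{(1-\sigma)^2}\le9\sigma .$$
Each $s_k$ is an eigenvalue, so the set $E'=\bigcup s_k\Gamma$ is contained in $E_\sigma$.

Define
$$\Phi(z)=\frac{\big|z-\xi+\sqrt{(z-\xi)^2+\omega^2}\big|}{\xi+R},$$
where the root is chosen to give the larger modulus. Up to a constant factor, this is the modulus of the exterior Joukowski map of $\Gamma$. Thus $\log\Phi$ is continuous on $\mathbb C$, harmonic off $\Gamma$, and equal to $\log|z|+O(1)$ at infinity. Its nonempty sublevel sets are $\Gamma$ and the filled ellipses with foci $\xi\pm i\omega$. They are convex and symmetric about the real axis, so $\Phi(z)\ge\Phi(\operatorname{Re}z)$.

On the real axis,
$$\Phi(u)=\frac{|u-\xi|+\sqrt{(u-\xi)^2+\omega^2}}{\xi+R}.$$
This function is convex, with $\Phi(0)=1$ and $\Phi'(0)=-(1-\sigma)$. It also satisfies
$$\Phi(u)\ge(1+\sigma)(u-\xi)\ge(1+\sigma)u-1.$$
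Hence $\Phi(u)\ge F(u)$ for $u>0$.

Let $V(z)=\sum\log\Phi(z/s_k)$ and $K'=-\inf_{t>0}V(t)$. The minimum in Lemma 3.1 is at most $e^{-K'}$. On $E'$ we have $V(z)\ge V(\operatorname{Re}z)\ge-K'$.

The function $(N/m)\log|P|-V$ is subharmonic off $E'$, is bounded above near infinity, and vanishes at $0\notin E'$. The maximum principle gives
$$0\le(N/m)\log\max_{E'}|P|+K' ,$$
which proves (b). $\square$

**Remark 3.1.** The number $\log C^B$ is only logarithmic in $1/\tau$ and does not depend on $n$. The convergence factor does not depend on $\tau$ or $r$ at all. The requirement that $\beta$ stay away from $1$ cannot be dropped. For $H=\operatorname{diag}(1,\kappa)$ and $g_0=(1,1)^T$, all Cauchy steps are $(\frac{\kappa-1}{\kappa+1},1,0)$-accurate, and order $\kappa$ iterations per digit are needed.

### 3.2. Quadratic case

The first method applies (2.1) to the current gradient.

> **Algorithm 1 (monotone method).** Given $x_0$ and $\delta$. For $k=0,1,\dots$, set $\alpha_k=\alpha^C(g_k)$ and $x_{k+1}=x_k-\alpha_kg_k$.

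This rule has no counter, no history and no randomness. It uses at most $D$ products with $H$ for the stepsize. If the vectors $H^jg_k$, $j\le D$, are stored and updated by (1.1), then one new product per iteration is enough.

The second method uses gradients only. Since $Hg_l=(g_l-g_{l+1})/\alpha_l$, the gradients $g_{k-d},\dots,g_k$ determine $\theta_d$ and $\rho_d$ for the starting vector $g_{k-d}$, as in [8].

> **Algorithm 2 (BB type method).** Given $x_0$, $\delta$ and $\alpha_0\in(0,1]$, for instance $\alpha_0^{SD}$. Set $x_1=x_0-\alpha_0g_0$ and $\nu=-1$. For $k=1,2,\dots$:
>
> 1. For $d=1,\dots,k-\nu-1$ in turn, compute $\theta_d$ and $\rho_d$ for the vector $g_{k-d}$. At the first $d$ with $\rho_d\le\delta\theta_d$, set $\alpha_k=1/\theta_d$ and $\nu=k-d$, and leave this loop.
> 2. If no $d$ passes the test, set $\alpha_k=\alpha_{k-1}$.
> 3. Set $x_{k+1}=x_k-\alpha_kg_k$.

For $d=1$, the method takes $\alpha_k^{BB1}$ when $\alpha_k^{BB2}/\alpha_k^{BB1}\ge1/(1+\delta^2)$. This is the test of [26]. If it fails, the method tries a two-dimensional termination stepsize, then a three-dimensional one, and so on.

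The past gradients need not be stored. For $g=g_{k-d}$, the numbers $\|g_l\|^2$ and $g_l^Tg_{l+1}$ in the window have the form $g^Tp(H)g$, with one polynomial $p$ of each degree $0,\dots,2d$. Together with the stepsizes, they determine $J_d(g)$ and $b_d$. Each iteration therefore needs one gradient, two inner products and scalar operations.

For $0<\epsilon\le1/2$, let $N_\epsilon$ be the first index from which $\|g_k\|\le\epsilon\|g_0\|$ always holds.

**Theorem 3.2.** *For Algorithms 1 and 2, in every dimension and from every starting point, the following hold.*

*(a) For every $\gamma>\gamma(\delta)$,*
$$N_\epsilon=O\big(\kappa^\gamma\log(1/\epsilon)\big),$$
*with a constant depending only on $\delta$ and $\gamma$.*

*(b) If $\delta=\ell^{-2}$ with $\ell\ge2+\log\kappa$, then*
$$N_\epsilon=O\big(\sqrt\kappa\,(\log(1/\epsilon)+\ell^9)\big),$$
*with an absolute constant.*

*(c) Let $\delta\le1/18$. If a polynomial $P$ of degree $m$ satisfies $P(0)=1$ and $|P|\le\epsilon$ on $E_{2\delta}$, then*
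$$N_\epsilon\le D+\Big\lceil m\Big(1+\frac{A}{\log(1/\epsilon)}\Big)\Big\rceil,\qquad A=O\big(\delta^{-3}\log^3(\kappa/\delta)\big).$$

*Moreover, Algorithm 1 satisfies $f(x_{k+1})\le f(x_k)-\frac12\alpha_k\|g_k\|^2$. Algorithm 2 never looks back more than $D$ iterations.*

*Proof.* The descent inequality follows from $\alpha_k\le\alpha_k^{SD}$.

For Algorithm 2, let $\nu_k$ be the largest $l\ge0$ with $l+d(g_l)\le k$, or $-1$ if there is none. If $\nu_{k-1}<l<k$, then $d(g_l)\ge k-l$. The test of order $k-l$ for $g_l$ is therefore defined, and it is passed exactly when $l+d(g_l)\le k$.

By induction, $\nu=\nu_k$ after iteration $k$, and $\alpha_k=\alpha^C(g_{\nu_k})$ whenever $\nu_k\ge0$. Theorem 2.1(a) gives $\nu_k\ge k-D$ for $k\ge D$. In particular, the inner loop has length at most $D$.

In both algorithms, then, each step $k\ge D$ uses $\alpha_k=\alpha^C(g_\nu)$ for some $\nu\in[k-D,k]$. Fix $\sigma\in(\delta,1)$ and put $\beta=(\delta+\sigma)/2$. The vector $y$ that Theorem 2.1(b) provides for $g_\nu$ satisfies $\|(I-\Pi^{(k)})y\|\le\delta/\beta$. Hence
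$$M^2\,\frac{\|\Pi^{(k)}g_\nu\|^2}{\|g_\nu\|^2}\ge\|\Pi^{(k)}y\|^2\ge1-\frac\delta\beta\ge\frac{\sigma-\delta}2 . \tag{3.6}$$
So all steps $k\ge D$ are $(\beta,\tau,D)$-accurate, with $\tau=M^{-1}\sqrt{(\sigma-\delta)/2}$.

All stepsizes lie in $(0,1]$, so $\|g_D\|\le\kappa^D\|g_0\|$. Put $A=B\log C+D\log\kappa$. Theorem 3.1(a) gives
$$\|g_k\|\le\exp\big(A-c(\sigma)(k-D)\kappa^{-\gamma(\sigma)}\big)\|g_0\|,\qquad k\ge D. \tag{3.7}$$

For (a), choose $\sigma$ with $\gamma(\sigma)<\gamma$. For fixed $\delta$ and $\sigma$ we have $D=O(\log\kappa)$ and $A=O(\log^3\kappa)$. Both are absorbed by $\kappa^{\gamma-\gamma(\sigma)}$.

For (b) and (c), take $\sigma=2\delta$. Then
$$B=O(\delta^{-1}\log\kappa),\qquad D=O(\delta^{-2}\log\kappa),\qquad\log C=O(D\log(\kappa/\delta)),$$
which gives the stated bound on $A$.

In (b) we have $A=O(\ell^9)$ and $\gamma(\sigma)-\frac12\le2\sqrt\sigma/\pi\le1/\ell$. Thus $\kappa^{\gamma(\sigma)}\le e\sqrt\kappa$, and (3.7) applies.

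In (c), Theorem 3.1(b) gives $\|g_k\|\le e^A\epsilon^{(k-D)/m}\|g_0\|$, which is the claim. $\square$

**Remark 3.2.** The classical bound for conjugate gradients is the least degree of a polynomial with $P(0)=1$ and $|P|\le\epsilon$ on $\Lambda$. As $\epsilon\to0$, part (c) gives the same bound up to a factor $1+o(1)$, with $\Lambda$ replaced by $E_{2\delta}$.

The methods therefore exploit gaps in the spectrum without being told about them. For example, let $\Lambda\subset[1,2]\cup[\kappa/2,\kappa]$ with $\kappa\ge4$, and let $\delta\le1/288$. The polynomial $(1-z/2)(1-z/\kappa)^l$ has modulus at most $5/8$ on $E_{2\delta}$ for some $l=O(\log\kappa)$. Asymptotically, $O(\log\kappa)$ iterations per digit suffice. Schedules designed for such clusters are studied in [15].

**Remark 3.3.** Suppose each stepsize of Algorithm 1 is reused for $T$ iterations, in the spirit of (1.2). The steps are then accurate with $r=T-1$, so the same convergence factors hold for every $T$.

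### 3.3. General case

Now let $f\in C^2(\mathbb R^n)$ satisfy $\mu I\preceq\nabla^2f\preceq LI$ for some $0<\mu\le L$, and let $x^*$ be its minimizer.

> **Algorithm 3.** At $x_k$, compute $\alpha^C(g_k)$ with $H_k=\nabla^2f(x_k)$ in place of $H$. Halve it until $f(x_k-\alpha g_k)\le f(x_k)-\frac14\alpha\|g_k\|^2$. Take the result as $\alpha_k$.

**Theorem 3.3.** *Let $\kappa\ge2$ bound the condition number of $\nabla^2f(x^*)$. Either Algorithm 3 terminates at $x^*$, or $x_k\to x^*$, the first trial is accepted for all large $k$, and*
$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\exp\big(-c(\delta)\,\kappa^{-\gamma(\delta)}\big).$$

*Proof.* The first trial lies in $[1/L,1/\mu]$, and every $\alpha\le3/(2L)$ is accepted. Thus $\alpha_k\ge3/(4L)$, so $\sum\|g_k\|^2<\infty$ and $x_k\to x^*$.

The first trial $\alpha$ is at most $g_k^Tg_k/g_k^TH_kg_k$. By Taylor's formula it decreases $f$ by at least $\frac12\alpha\|g_k\|^2-o(\|g_k\|^2)$, so it is eventually accepted.

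Scale $f$ so that $H=\nabla^2f(x^*)$ has its spectrum in $[1,\kappa]$. Then
$$g_{k+1}=(I-\alpha_kH)g_k+o(\|g_k\|).$$
For large $k$, the spectrum of $H_k$ lies in $[1/2,2\kappa]$. Theorem 2.1(b), after rescaling, supplies polynomials $q_k$ of bounded degree with $|q_k|\le M'$ on that interval, where $M'$ does not depend on $k$.

Fix $N\ge1$, and take a subsequence along which $\|g_{k+N}\|/\|g_k\|$ tends to its upper limit. We may assume that along it
$$g_k/\|g_k\|\to\bar g_0,\qquad\alpha_{k+l}\to\bar\alpha_l,\qquad q_{k+l}\to\bar q_l\qquad(0\le l<N).$$
Then $g_{k+l}/\|g_k\|\to\bar g_l$, where $\bar g_{l+1}=(I-\bar\alpha_lH)\bar g_l$.

Suppose $\bar g_N\ne0$. For each $l<N$, the vector $y=\bar q_l(H)\bar g_l/\|\bar g_l\|$ is a unit vector with $\|(I-\bar\alpha_lH)y\|\le\delta$. Fix $\sigma\in(\delta,1)$. As in (3.6), the limit steps are $(\beta,\tau,0)$-accurate, with $\beta=(\delta+\sigma)/2$ and with $\tau$ independent of $N$. Theorem 3.1(a) gives
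$$\limsup_{k\to\infty}\frac{\|g_{k+N}\|}{\|g_k\|}=\|\bar g_N\|\le C^B\exp\big(-c(\sigma)N\kappa^{-\gamma(\sigma)}\big).$$
This also holds if $\bar g_N=0$.

Applying the bound in each residue class modulo $N$ yields
$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le C^{B/N}\exp\big(-c(\sigma)\kappa^{-\gamma(\sigma)}\big).$$
Let $N\to\infty$ and then $\sigma\downarrow\delta$. $\square$

## 4. Lower Bound for Cyclic Methods

We return to (1.1) and show that the test in (2.1) cannot be replaced by any continuous formula.

For $d\ge2$, let $\mathcal J_d$ be the compact set of symmetric tridiagonal $d\times d$ matrices with nonnegative off-diagonal entries and spectrum in $[1,\kappa]$. A *cyclic rule of order $d$ and length $T$* is a bounded map $\mathcal A:\mathcal J_d\to\mathbb R^T$. If a cycle starts with a gradient $g$ such that $\dim\mathcal K_d(g)=d$, it uses the $T$ stepsizes $\mathcal A(J_d(g))$.

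We call the rule *regular* if one of the following holds:

(i) $\mathcal A$ is continuous;

(ii) $\mathcal A_1(J)=1/J_{11}$, and $\mathcal A$ is continuous on the set $J_{12}>0$.

The NY method is of type (i), with $d=3$ and
$$\mathcal A(J)=\big(1/J_{11},\,1/J_{22},\,1/\lambda_{\max}(J),\dots,1/\lambda_{\max}(J)\big).$$
The SL method and cyclic steepest descent are also of type (i). So are the cycles of restarted conjugate gradients, whose equivalent stepsizes are reciprocal Ritz values.

Type (ii) covers any fixed number of Cauchy steps followed by repetitions of $1/\theta_j$ for a fixed $j$. This includes SDC and the higher-dimensional versions of (1.2). Indeed, for large $d$ the stepsizes of such a cycle equal those for the Hessian $J_d(g)$ and first gradient $e_1$. If $J_{12}>0$, the Cauchy iteration for that problem never terminates, so its stepsizes are continuous in $J$.

**Theorem 4.1.** *For every regular rule of order $d$ and length $T$, there is a Hessian of dimension $n=T+d$ with spectrum in $[1,\kappa]$ and the following property. For every $K$, some starting point gives*
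$$\|g_{jT}\|\ge\frac12\exp\Big(-\frac{2jT^2}{\kappa-1}\Big)\|g_0\|,\qquad0\le j\le K. \tag{4.1}$$
*For the NY method with $T\ge3$, one starting point gives (4.1) for all $j$.*

*Proof.* Let $H$ be diagonal, with distinct eigenvalues $\lambda_1,\dots,\lambda_n\in[1,\kappa]$ that include the $T+1$ extremal points of the Chebyshev polynomial of degree $T$ for $[1,\kappa]$. Define $\varphi>0$ by $\cosh\varphi=(\kappa+1)/(\kappa-1)$, so that $\varphi^2\le4/(\kappa-1)$. By Chebyshev's alternation argument, every polynomial $p$ of degree at most $T$ with $p(0)=1$ satisfies
$$\max_i|p(\lambda_i)|\ge\frac1{\cosh T\varphi}\ge e^{-T^2\varphi^2/2}\ge\exp\Big(-\frac{2T^2}{\kappa-1}\Big). \tag{4.2}$$

We identify a gradient with the vector $w$ of its squared components, and write
$$p_w(\lambda)=\prod_{l=1}^T\big(1-\mathcal A_l(J_d(w))\lambda\big).$$

For an integer $t\ge1$, consider the map that sends $w$ to the probability vector proportional to
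$$\big((p_w(\lambda_i)^2+1/t)^t\big)_{i=1}^n.$$
It maps the open simplex continuously into a compact convex subset of that simplex. By Brouwer's theorem it has a fixed point $w^t$. This construction is the logit equilibrium of [17].

Along a subsequence, $w^t\to w^*$, $J_d(w^t)\to J^*$ and $p_{w^t}\to p$. Put $\phi_i=p(\lambda_i)^2$. At least $d$ of the $\phi_i$ are positive, because $p$ has at most $T$ roots. The fixed point equation gives
$$\phi_i<\phi_{i'}\quad\Longrightarrow\quad w_i^t/w_{i'}^t\to0. \tag{4.3}$$
In particular, $w^*$ is supported where $\phi_i$ is largest.

The rule is continuous at $J^*$. This needs checking only in case (ii). If $J^*_{12}=0$, then $w^*$ has zero variance and is a point mass at $\lambda_i=J^*_{11}$. Then $p(\lambda_i)=0$, which contradicts the maximality of $\phi_i$.

Start the method from $w^t$, and let $u^t$ be the squared components after $j$ cycles. We prove by induction on $j$ that
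$$u^t_i/w_i^t\to\phi_i^{\,j}\qquad(1\le i\le n). \tag{4.4}$$
This is trivial for $j=0$. Suppose it holds for $j$. For large $t$, the vector $u^t$ has at least $d$ positive entries, so $J_d(u^t)$ is defined.

For $l\le d$, Heine's formula [18, Section 2.2] states that
$$\det(\lambda I-J_l(u))=\frac{\sum_{|S|=l}u_S\Delta_S\prod_{i\in S}(\lambda-\lambda_i)}{\sum_{|S|=l}u_S\Delta_S}. \tag{4.5}$$
Here $u_S=\prod_{i\in S}u_i$, and $\Delta_S>0$ is the squared Vandermonde determinant of the eigenvalues indexed by $S$.

Call $S$ *leading* if $\phi_i\ge\phi_{i'}$ whenever $i\in S$ and $i'\notin S$. If $S$ is not leading, exchanging one index and using (4.3) shows that its share of the denominator of (4.5) for $w^t$ tends to zero. By (4.4), the ratios $u^t_S/w^t_S$ are bounded, and they tend to one and the same positive number for all leading $S$.

Hence the polynomials (4.5) for $u^t$ and for $w^t$ differ by $o(1)$. By the three-term recurrence, the diagonal entries and the squared off-diagonal entries of $J_d$ are polynomials in their coefficients. Thus $J_d(u^t)\to J^*$ and $p_{u^t}\to p$. This gives (4.4) for $j+1$.

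For every fixed $j$ it follows that
$$\frac{\|g_{jT}\|^2}{\|g_0\|^2}\to\sum_iw_i^*\phi_i^{\,j}=\big(\max_i\phi_i\big)^j.$$
With (4.2), this proves (4.1) for large $t$.

Finally, consider the NY method. Its first step is a Cauchy step, so as above $w^*$ is not a point mass. Suppose that $w^*$ is supported on exactly two points $\lambda<\lambda'$. They are then the eigenvalues of the leading $2\times2$ block of $J^*$. Hence $(1-z/J^*_{11})(1-z/J^*_{22})$ has the same nonzero value at $z=\lambda$ and $z=\lambda'$. Since $\lambda_{\max}(J^*)\ge\lambda'$ and $T\ge3$, we get $|p(\lambda')|<|p(\lambda)|$. This contradicts the maximality of both values.

So $w^*$ has at least three positive entries. Therefore $J_3(w^*)=J^*$ and $p_{w^*}=p$. Starting from $w^*$, every cycle multiplies all squared components by exactly $\max_i\phi_i$. $\square$

**Remark 4.1.** The growth of the gradient within a cycle is bounded. Thus (4.1) implies a worst-case count of at least
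$$(1-o(1))\,\frac{\kappa-1}{2T}\,\log(1/\epsilon)\qquad(\epsilon\to0),$$
whatever the order $d$. Algorithm 1 is a cyclic rule of order $D+1$ and length $1$, so its discontinuity is essential. Theorem 4.1 also shows that minimizing $f$ over $\mathcal K_D(g_k)$ costs $\Omega(\kappa/D)$ products with $H$ per digit. For large $\kappa$, it is faster in the worst case to use that space only to choose a stepsize. A related topological obstruction for continuous shifts in the QR algorithm is proved in [16].

## 5. Conclusion

A stepsize does not have to annihilate an eigencomponent in order to accelerate the gradient method. It is enough that each step contracts, by a fixed factor, some component that has not become negligible. This property can be enforced by choosing the dimension of the termination stepsize adaptively. The resulting methods have complexity exponent arbitrarily close to $1/2$ with logarithmic Krylov dimension. They reach the order $\sqrt\kappa$ with polylogarithmic dimension, and they adapt to the spectrum. Regular cyclic rules of fixed length, including NY, remain linear in $\kappa$ in the worst case.

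No numerical tests are reported here. The analysis assumes exact arithmetic, and the term $\ell^9$ in Theorem 3.2(b) has not been optimized. We do not claim that $\gamma(\sigma)$ is sharp for fixed $\sigma$. The behavior of the NY method from typical starting points is not settled by Theorem 4.1.
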